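# How many vectors must be stored by a transformation with the Shanks kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified topological $\varepsilon$-algorithms recover the limit of a vector sequence in the Shanks kernel of order $k$ from $2k+1$ terms, and they store $2k$ or $k$ vectors. We determine how far this storage can be lowered. We consider methods which read each term once, form linear combinations in exact arithmetic, and are exact on generic sequences of the kernel, in a real space of sufficiently large dimension. If the coefficients depend on the terms only through one linear functional, the minimum for one extrapolated value is exactly $\lfloor k/2\rfloor+1$ vectors. It is attained by a new algorithm for the second topological Shanks transformation. If the coefficients are computed from inner products of the available vectors, the minimum is $\sqrt k$, to within two vectors. Both results are extended to other numbers of terms and of functionals. When a value is required at every step, the simplified algorithms are optimal for the transformations they implement, but another transformation, exact almost everywhere on the kernel, needs at most $8k/9+4/3$ vectors.

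## 1. Presentation

Let $(\mathbf S_n)$ be a sequence in a vector space $E$. It belongs to the *Shanks kernel* of order $k$ [10] if
$$a_0(\mathbf S_n-\mathbf S)+\cdots+a_k(\mathbf S_{n+k}-\mathbf S)=\mathbf 0,\qquad n=0,1,\ldots, \tag{1}$$
for some $\mathbf S\in E$ and some scalars with $a_0a_k\ne0$ and $a_0+\cdots+a_k\neq0$. The usual vector extrapolation methods are designed to return $\mathbf S$ in this case; see [4, 8]. The vector $\varepsilon$-algorithm (VEA) [14] and the topological $\varepsilon$-algorithms (TEA1, TEA2) [2] use $2k+1$ terms. The polynomial methods MPE, RRE and MMPE use $k+2$ terms [11].

When $E$ is large, memory limits the order $k$. The polynomial methods keep about $k$ vectors, TEA1 keeps $3k$, and TEA2 keeps $2k$. Brezinski and Redivo-Zaglia [3] lowered the last two figures to $2k$ and $k$ with their *simplified topological $\varepsilon$-algorithms* STEA1 and STEA2, apart from two auxiliary vectors. These figures, like those of [7], concern particular algorithms. We know of no earlier lower bound valid for all transformations with the kernel (1).

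Suppose that $\mathbf S_0,\ldots,\mathbf S_N$ are read once, that $r$ vectors are kept between two terms, and that $p$ fixed functionals can be applied at no cost in storage. One extrapolated value is wanted, as in a cycle of a restarted method [5]. We assume that $N>k\ge r$ and $\dim E\geq 2k+p+1$, and we prove the following results on exactness for generic sequences of the kernel.

* If only the functionals are used, and $p(N-k)\ge k$, exactness is possible if and only if $r+p(r+N-2k)\ge k+1$.
* If inner products are also used, exactness is possible when $(r+p)(r+N-2k)\ge k$. The least $r$ satisfying this condition exceeds the true minimum by at most two.

Thus, with the same $2k+1$ terms, the storage of STEA2 can be halved without changing its result, and it can be brought down to $\lceil\sqrt k\rceil$ by changing the transformation. The second lower bound covers all the methods named above.

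For linear schemes with coefficients known in advance, the least memory is given by ranks of blocks of the coefficient matrix; see [1, 13] and their references. That argument does not settle our problem, since one vector would suffice if the $a_l$ were known. Here they are discovered gradually. Moreover, a method may use any multiple of their polynomial, and may adapt what it stores to what it has seen.

That several functionals identify a recurrence sooner is a known idea. It underlies MMPE [2, 11], the block Wiedemann algorithm [6] and IDR($s$) [12]. Taking the functionals from the sequence itself is the principle of MPE. Our lower bounds use an adversary, in the spirit of [9], and the classical degeneration of a space of polynomials to its lowest monomials.

The methods are defined in Section 2, and the common tool for the lower bounds is given in Section 3. The two main theorems are proved in Sections 4 and 5. Section 6 deals with a whole column of the $\varepsilon$-array, and Section 7 with implementation. Bold letters denote elements of $E$.

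## 2. The Shanks kernel and methods with limited storage

From now on, $E$ is a real Euclidean space. The functionals are given by $p\ge0$ linearly independent vectors $\mathbf y_1,\ldots,\mathbf y_p$. We assume throughout that
$$N\ge k+1,\qquad \dim E\ge 2k+p+1 .$$
Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. For $R=\sum R_xt^x$, we set $R[\mathbf S]=\sum R_x\mathbf S_x$.

We normalize (1) by $a_k=1$, and put $P=a_0+\cdots+a_kt^k$ and $\pi=(t-1)P$. Then (1) is equivalent to
$$(t^n\pi)[\mathbf S]=\mathbf 0\quad(n\geq0),\qquad \mathbf S=P[\mathbf S]/P(1).$$
The kernel is therefore parametrized by $(\mathbf S_0,\ldots,\mathbf S_k,P)$, which runs over an open subset of $E^{k+1}\times\mathbb R^k$. The word *open* refers to these parameters, and *generic* means outside the zero set of a nonzero polynomial in them.

Let us recall the topological Shanks transformations of an arbitrary sequence [2]. Set $d_x=(\mathbf y,\Delta\mathbf S_x)$, where $\Delta\mathbf S_x=\mathbf S_{x+1}-\mathbf S_x$. Define $P^{(n)}=\sum_{l=0}^k a_l^{(n)}t^l$ by
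$$P^{(n)}(1)=1,\qquad \sum_{l=0}^k a^{(n)}_l d_{x+l}=0,\quad x=n,\ldots,n+k-1. \tag{2}$$
The first transformation is $\widehat{\mathbf e}_k(\mathbf S_n)=(t^nP^{(n)})[\mathbf S]$, and the second is $\widetilde{\mathbf e}_k(\mathbf S_n)=(t^{n+k}P^{(n)})[\mathbf S]$.

**Definition 1.** A *method with $r\geq1$ registers* holds $r$ vectors, whose initial values do not depend on the sequence. At step $m=0,1,\ldots$, it receives $\mathbf S_m$ and reads some numbers. It may then output a linear combination of $\mathbf S_m$ and the registers, and it replaces the registers by $r$ such combinations. All coefficients are arbitrary functions of $m$ and of the numbers read so far.

* A *functional method* reads $(\mathbf y_1,\mathbf S_m),\ldots,(\mathbf y_p,\mathbf S_m)$.
* An *inner product method* reads all inner products among $\mathbf S_m$, the registers and the $\mathbf y_\nu$.

The method is *exact* on a sequence of the kernel if it outputs $\mathbf S$ at step $N$.

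Scalar storage is not counted. The coefficients need not be continuous, and they may be undefined for some data (a breakdown). STEA1 and STEA2 are functional methods with $p=1$, while VEA, MPE and RRE are inner product methods with $p=0$. A functional which has to be stored can be treated as the initial value of a register in an inner product method. Componentwise nonlinear operations are not covered.

We now record what a method holds. Put $s=r+p$, and fix a subspace $E_0\subset E$ of dimension $s$ containing the $\mathbf y_\nu$ and the initial registers. An element $w=\mathbf z+R$ of $F_m=E_0\oplus\mathcal P_m$ represents the vector $w[\mathbf S]=\mathbf z+R[\mathbf S]$. The *Gram form* of the sequence is $G(v,w)=(v[\mathbf S],w[\mathbf S])$.

Following the linear combinations made by the method, each register is represented after step $m$ by an element of $F_m$. We define
$$W_{-1}=E_0,\qquad Z_m=W_{m-1}\oplus\mathbb R\,t^m,$$
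and we select, by a fixed rule, a hyperplane $W_m$ of $Z_m$ containing these $r$ elements and the $\mathbf y_\nu$. Thus $\dim W_m=s$. The projection $V_m$ of $W_m$ on $\mathcal P_m$ has dimension at most $r$.

The numbers read at step $m$ are values of $G$ on $Z_m$. By induction on $m$, we obtain the following property.

**Property 1.** *If the Gram forms of two sequences agree on each of the spaces $Z_0,\ldots,Z_m$ of the first one, both sequences produce the same $W_0,\ldots,W_m$. For a functional method, it is enough that the numbers $(\mathbf y_\nu,\mathbf S_n)$ agree for $n\le m$.*

We call a sequence of the kernel *regular* if $\mathbf S_0,\ldots,\mathbf S_k$ are linearly independent modulo $E_0$. For $r\le k$, the regular sequences form a dense open set.

**Property 2.** *If a method is exact on a regular sequence, there is a nonzero $Q\in\mathcal P_{N-k}$ such that $PQ \bmod t^{m+1}$ belongs to $V_m$ for every $m<N$.*

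*Proof.* The output is represented by some
$$\mathbf z+R\in Z_N\subset W_m+\operatorname{span}(t^{m+1},\ldots,t^N).$$
Hence $R\bmod t^{m+1}\in V_m$. Let $\bar R$ be the remainder of $R$ modulo $\pi$. Exactness gives $\mathbf z+\bar R[\mathbf S]=P[\mathbf S]/P(1)$, and regularity gives $\bar R=P/P(1)$. So $R$ is a nonzero multiple of $P$. ∎

For $\mathbf z\in E$, put $c_x(\mathbf z)=(\mathbf z,\Delta\mathbf S_x)$. Given a finite family $(\mathbf z_\nu)$, let $H_i$ be the matrix with rows
$$\big(c_q(\mathbf z_\nu),\ldots,c_{q+k}(\mathbf z_\nu)\big),\qquad q=0,\ldots,i-1. \tag{3}$$
Its columns are numbered $0,\ldots,k$, and it involves the terms up to $\mathbf S_{k+i}$. We regard $\ker H_i$ as a subspace of $\mathcal P_k$. For a sequence of the kernel, it contains $P$.

**Property 3.** *Let $P'\in\ker H_i$ be monic of degree $k$. Replacing $P$ by $P'$, with $\mathbf S_0,\ldots,\mathbf S_k$ unchanged, does not change $(\mathbf z_\nu,\mathbf S_n)$ for $n\le k+i$.*

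Indeed, the old and new numbers $c_x(\mathbf z_\nu)$ agree for $x<k$, and both obey the recurrence with polynomial $P'$ up to $x=k+i-1$.

## 3. Multiples of an unknown polynomial

We say that a subspace $U\subset\mathcal P_k$ is *$r$-free* if reduction modulo $t^{r+1}$ maps it onto $\mathcal P_r$. The next lemma shows that the freedom of choosing $Q$ in Property 2 cannot make up for $r+1$ undetermined coefficients.

**Lemma 1.** *Let $m\ge r\geq 1$, let $V\subset\mathcal P_m$ be a subspace of dimension at most $r$, and let $U$ be $r$-free. For $P$ in a dense subset of $U$, no nonzero $Q\in\mathcal P_{m-r}$ satisfies $PQ\bmod t^{m+1}\in V$.*

*Proof.* We may enlarge $V$ to dimension $r$. It has a basis $v_b=t^b+O(t^{b+1})$, where $b$ runs over $r$ distinct integers of $[0,m]$. For $P(0)\neq0$, let $D(P)$ be the determinant of order $r$ formed by the coefficients of $t^{m-r+1},\ldots,t^m$ in the power series $v_b/P$.

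If $PQ\equiv v\pmod{t^{m+1}}$ with $v\in V$ and $0\ne Q\in\mathcal P_{m-r}$, then $v\ne0$, and these $r$ coefficients of $v/P$ vanish. Hence $D(P)=0$. Since $D$ is a rational function on $U$, it suffices to show that it is not identically zero.

Choose $u_l=t^l+O(t^{r+1})$ in $U$ for $l=0,\ldots,r$, and set
$$P_\lambda=\sum_{l=0}^r(-1)^l\binom rl\lambda^{-l}u_l\in U.$$
When $\lambda\to0$, we have $P_\lambda(\lambda t)\to(1-t)^r$ and $\lambda^{-b}v_b(\lambda t)\to t^b$. Thus $D(P_\lambda)$, multiplied by a power of $\lambda$, tends to the analogous determinant for the series $t^b/(1-t)^r$.

Suppose that this limit is zero. Then some nonzero $w=\sum_b\gamma_bt^b$ satisfies $w\equiv(1-t)^rQ\pmod{t^{m+1}}$ with $Q\in\mathcal P_{m-r}$. Both sides have degree at most $m$, so they are equal. Applying $(t\,d/dt)^j$ at $t=1$ gives
$$\sum_b\gamma_b\,b^j=0,\qquad j=0,\ldots,r-1.$$
This Vandermonde system forces $w=0$, a contradiction. ∎

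In the rest of this section, and in Sections 4 and 5, we set
$$i=r+N-2k,\qquad m=N-k+r=k+i. \tag{4}$$

**Property 4.** *Let $r<k$, and let $\Omega$ be a set of regular sequences. Take one of them, with polynomial $P$, and an $r$-free space $U$ containing $P$. Assume that every monic $P'\in U$ of degree $k$ close enough to $P$ is the polynomial of a sequence of $\Omega$ which produces the same $W_m$. Then the method is not exact on all of $\Omega$.*

*Proof.* The scalar multiples of these $P'$ fill a neighborhood of $P$ in $U$. Since $m<N$ and $N-k=m-r$, exactness and Property 2 would contradict Lemma 1 for $V=V_m$. ∎

**Property 5.** *If a method of either kind is exact on a nonempty open set, then $i\ge1$.*

*Proof.* Otherwise $r<k$ and $m\le k$. Then $W_m$ does not depend on $P$, and Property 4 applies with $U=\mathcal P_k$. ∎

## 4. Methods using linear functionals

We first need the generic rank of the matrix (3).

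**Property 6.** *Let $H_i$ be built on $\mathbf y_1,\ldots,\mathbf y_p$. For a generic sequence of the kernel, any $n\le k$ consecutive columns of $H_i$ have rank $\min(pi,n)$.*

*Proof.* The minors are polynomials in $(\mathbf S_0,\ldots,\mathbf S_k,P)$. So one example suffices, and any monic $P$ may be used in it. For $P=t^k-1$, the $c_x(\mathbf y_\nu)$ are arbitrary sequences of period $k$. Let $b$ be the first column considered. Take $c_x(\mathbf y_\nu)=1$ if $x\equiv b+\nu i-1\pmod k$, and $0$ otherwise. Up to their order, the $pi$ rows then have their ones in the columns congruent to $b,b+1,\ldots,b+pi-1$, respectively. This gives the stated rank. ∎

**Theorem 1.** *Let $1\le r\le k$ and $p(N-k)\ge k$. If*
$$r+p\,(r+N-2k)\ge k+1, \tag{5}$$
*some functional method with $r$ registers is exact on generic sequences of the kernel. If (5) fails, no functional method with $r$ registers is exact on a nonempty open set.*

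*Proof.* Assume (5), that is, $pi\ge k-r+1$. By Property 6, the columns $r,\ldots,k$ of $H_i$ are generically independent. At step $m$, we can therefore compute numbers $\gamma_{lj}$ such that every element of $\ker H_i$ satisfies
$$a_l=\sum_{j=0}^{r-1}\gamma_{lj}a_j,\qquad l=r,\ldots,k. \tag{6}$$
The registers $\mathbf X_0,\ldots,\mathbf X_{r-1}$ follow the rules
$$\begin{cases}\mathbf X_j\leftarrow\mathbf S_{N-k+j}&\text{at step }N-k+j,\quad j=0,\ldots,r-1,\\[2pt] \mathbf X_j\leftarrow\mathbf X_j+\gamma_{lj}\mathbf S_{N-k+l}\ \text{ for all }j&\text{at step }N-k+l,\quad l=r,\ldots,k.\end{cases} \tag{7}$$
The second rule is first needed at step $m$, when the $\gamma_{lj}$ are available. At step $N$, the first $k$ columns of $H_{N-k}$ are generically independent, so $P$ is known. We output
$$\frac1{P(1)}\sum_{j=0}^{r-1}a_j\mathbf X_j=\frac{(t^{N-k}P)[\mathbf S]}{P(1)}=\mathbf S. \tag{8}$$

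Now assume that $pi\le k-r$, and that a method is exact on a nonempty open set $\Omega$. Property 5 gives $i\ge1$, and so $r<k$. We may suppose that $\Omega$ consists of regular sequences. By Property 6, it contains one for which the columns $r+1,\ldots,k$ of $H_i$ have full row rank. The coefficients $a_0,\ldots,a_r$ of an element of $U=\ker H_i$ can then be prescribed at will, so $U$ is $r$-free. By Properties 3 and 1, replacing $P$ by a nearby monic $P'\in U$ does not change $W_m$. This contradicts Property 4. ∎

Let us return to the setting of [3], where $p=1$ and $N=2k$. Condition (5) becomes $2r\ge k+1$. The relations (6) come from the first $k-r+1$ homogeneous equations of (2), which $P^{(0)}$ satisfies whether or not the sequence is in the kernel. So the first equality in (8) holds for $P^{(0)}$ and any sequence.

**Corollary 1.** *Let $p=1$, $N=2k$ and $r=\lfloor k/2\rfloor+1$. The rules (6)–(8) compute $\widetilde{\mathbf e}_k(\mathbf S_0)$ with $r$ registers whenever the system (2) for $n=0$ is nonsingular and $\det(d_{r+q+j})_{q,j=0}^{k-r}\ne0$. No functional method with fewer registers is exact on a nonempty open subset of the kernel, whatever transformation it implements.*

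## 5. Methods using inner products

A register can serve both as a part of the final combination and as a functional. This turns the sum in (5) into a product.

**Theorem 2.** *Let $1\le r\le k$ and $p\ge0$.*

*(a) If $(r+p)(r+N-2k)\ge k$, some inner product method with $r$ registers is exact on generic sequences of the kernel.*

*(b) If an inner product method with $r$ registers is exact on a nonempty open set, then*
$$r+N-2k\ge1\qquad\text{and}\qquad(r+p+2)(r+N-2k+2)>k.$$

**Corollary 2.** *Let $\rho$ be the larger root of $(\rho+p)(\rho+N-2k)=k$. The least number $r^*$ of registers of a generically exact inner product method satisfies*
$$\rho-2<r^*\le\max(1,\lceil\rho\rceil).$$
*In particular, $\sqrt k-2<r^*\le\lceil\sqrt k\rceil$ for $p=0$ and $N=2k$.*

**Remark 1.** For $N=k+1$, Theorem 2 gives $r^*=k$. Thus a method which uses as few terms as MPE or RRE needs $k$ registers. At the other end, one register is enough when $N\geq3k-1$.

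### 5.1 The algorithm

We prove (a). Its assumption reads $si\ge k$.

The method stores $\mathbf S_0,\ldots,\mathbf S_{r-1}$ and leaves them unchanged until step $m$. The terms in between are discarded as soon as their inner products have been read. At step $m$, the method knows the matrix $H_i$ built on
$$(\mathbf z_0,\ldots,\mathbf z_{s-1})=(\mathbf S_0,\ldots,\mathbf S_{r-1},\mathbf y_1,\ldots,\mathbf y_p).$$
It finds $P$ as the monic element of degree $k$ of $\ker H_i$. It then computes a polynomial
$$R\in\operatorname{span}(1,\ldots,t^{r-1},t^m,\ldots,t^N),\qquad R\equiv P/P(1)\pmod\pi. \tag{9}$$
We have $R[\mathbf S]=\mathbf S$. This combination involves only stored terms, the current term and future terms, so it can be accumulated in one register.

It remains to show that both computations are generically possible. In each case, it is enough to show that a determinant, which is a polynomial in the data, is not identically zero.

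There are $k+1$ monomials in (9). If $\pi$ has $k+1$ distinct positive zeros, Descartes' rule of signs shows that no nonzero combination of them is divisible by $\pi$. Hence they generically form a basis modulo $\pi$.

Next, we show that the first $k$ columns of $H_i$ are generically independent. Their entries are polynomials in $P$ and in the numbers $(\mathbf S_a,\mathbf S_b)$ and $(\mathbf y_\nu,\mathbf S_b)$, $0\le a\le b\le k$. These numbers fill a set with nonempty interior. We may therefore test the minors at any values, without requiring positive definiteness.

Put $l_a=\min((a+1)i,k)-1$, and note that $l_a\ge a$ for $a<k$. Take $P=t^k$, so that $c_x=0$ for $x\ge k$. For $a\le b$, give $(\mathbf S_a,\mathbf S_b)$ the value $1$ if $b\le l_a$, and $0$ otherwise. For $a\ge r$ and all $b$, assign $(\mathbf z_a,\mathbf S_b)$ by the same rule. Then, for every $a<s$,
$$c_{l_a}(\mathbf z_a)=-1,\qquad c_x(\mathbf z_a)=0\quad(x>l_a).$$
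For $q\le l_a$, the last nonzero entry of the row $(a,q)$ is thus in column $l_a-q$. Since $si\ge k$, these columns include all of $0,\ldots,k-1$. This gives a nonsingular triangular submatrix of order $k$, and proves (a). ∎

### 5.2 The lower bound

Two difficulties are absent from Theorem 1. The method chooses its own functionals, and it might choose them so that $\ker H_i$ is not $r$-free. It also reads inner products between late terms, which depend nonlinearly on $P$. Lemma 3 removes the first difficulty. We remove the second by altering inner products which the method has not seen.

For $c\in\mathbb R^{n+i-1}$, we call $c^{(q)}=(c_{q+1},\ldots,c_{q+n})$, $q=0,\ldots,i-1$, the *shifts* of $c$.

**Lemma 2.** *Let $L$ be a subspace of $\mathbb R^n$, and let $\mathcal A\subset\mathbb R^{n+i-1}$ be an affine subspace of codimension at most $\sigma$. For $c$ in a dense open subset of $\mathcal A$,*
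$$\dim\big(L+\operatorname{span}(c^{(0)},\ldots,c^{(i-1)})\big)\ge\min(\dim L+i,\ n-\sigma).$$

*Proof.* The condition is open. Let $j=\min(i,n-\sigma-\dim L)$, which we may assume positive. For a unit vector $\gamma\in\mathbb R^j$, the map $c\mapsto\sum_{q<j}\gamma_qc^{(q)}$ is onto $\mathbb R^n$, because its matrix is in echelon form. The points of $\mathcal A$ which it sends into $L$ therefore form a set of dimension at most
$$\dim\mathcal A+\sigma-(n-\dim L)\le\dim\mathcal A-j.$$
As $\gamma$ runs over a sphere of dimension $j-1$, the union of these sets is semialgebraic and of dimension less than $\dim\mathcal A$. Outside this union, the first $j$ shifts are independent modulo $L$. ∎

By Property 5, we have $i\ge1$. To prove (b) by contradiction, assume that
$$k\ge(s+2)(i+2). \tag{10}$$
In particular, $r<k$. We may suppose that the method is exact on a product $\Omega=O_0\times\cdots\times O_k\times O$ of nonempty open sets, all of whose sequences are regular. We write $c_x(w)$ for $c_x(w[\mathbf S])$.

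**Lemma 3.** *There are $\mathbf S_l\in O_l$, $l=0,\ldots,k$, such that the matrix $H_i$ built on the vectors represented by a basis of $W_k$ has full row rank $si$ on the columns $r+1,\ldots,k-i$. These columns do not depend on $P$.*

*Proof.* Put $n_l=l-i-r$. For a subspace $W\subset F_l$, let $\operatorname{rk}_l(W)$ be the dimension of the span of the rows
$$\big(c_{x+q}(w)\big)_{x=r+1,\ldots,l-i},\qquad w\in W,\quad 0\le q<i,$$
with $\operatorname{rk}_l(W)=0$ if $n_l\le0$. These rows involve only $\mathbf S_0,\ldots,\mathbf S_l$. We choose the terms one after the other so that
$$\operatorname{rk}_l(W_l)\ge\min(si,\ n_l-s). \tag{11}$$
For $l=k$, this is the assertion, since (10) gives $n_k-s\ge si$.

If $n_l\le s$, any $\mathbf S_l\in O_l$ will do. Let $n_l>s$, and assume (11) for $l-1$.

*First choice of $\mathbf S_l$.* Let $\mathcal N$ be the space of all $(w_0,\ldots,w_{i-1})\in W_{l-1}^i$ such that
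$$\sum_{q=0}^{i-1}c_{x+q}(w_q)=0 \tag{12}$$
for $x=r+1,\ldots,l-i-1$. Its dimension is $si-\operatorname{rk}_{l-1}(W_{l-1})$. If $\mathcal N\ne0$, take an element whose last nonzero component has the largest possible index. We claim that $\mathbf S_l$ can be chosen so that this element violates (12) for $x=l-i$.

If $w_{i-1}\ne0$, the left-hand side for $x=l-i$ is $(w_{i-1}[\mathbf S],\mathbf S_l)$ plus a number independent of $\mathbf S_l$. By regularity $w_{i-1}[\mathbf S]\ne\mathbf 0$, and the claim follows. If $w_{i-1}=0$, the violation occurs for every $\mathbf S_l$. Indeed, $(0,w_0,\ldots,w_{i-2})$ would otherwise belong to $\mathcal N$, against our choice.

Thus the rank either was already $si$ or has increased, and
$$\operatorname{rk}_l(W_{l-1})\ge\min(si,\ n_l-s). \tag{13}$$

*Correction of $\mathbf S_l$.* The method now determines $W_l$. If $W_l=W_{l-1}$, we are done. Otherwise
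$$W_l=W'\oplus\mathbb Rw,\qquad w=t^l+w',$$
where $W'$ is a hyperplane of $W_{l-1}$ and $w'\in W_{l-1}$.

We move $\mathbf S_l$ inside $O_l$, keeping fixed its norm and its inner products with $v[\mathbf S]$ for all $v\in W_{l-1}$. This changes neither $W_l$, by Property 1, nor the rows attached to $W_{l-1}$.

By regularity, the orthogonal projection of $\mathbf S_l$ on $E_0+\operatorname{span}(\mathbf S_0,\ldots,\mathbf S_{l-1})$ can be perturbed freely while $\|\mathbf S_l\|$ stays constant. We have imposed $s$ linear conditions on this projection. So the numbers $(\mathbf S_l,\mathbf S_x)$, $x<l$, cover a nonempty open part of an affine subspace of $\mathbb R^l$ of codimension at most $s$. The relations
$$c_x(w)=(\mathbf S_l,\mathbf S_{x+1})-(\mathbf S_l,\mathbf S_x)+c_x(w'),\qquad x=0,\ldots,l-1,$$
define an affine bijection of $\mathbb R^l$. Consequently, $(c_x(w))_{x=r+1}^{l-1}$ also covers a nonempty open part of an affine subspace of codimension at most $s$.

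Let $L$ be the span of the rows attached to $W'$. Then $\dim L\ge\operatorname{rk}_l(W_{l-1})-i$. Lemma 2 and (13) give a position of $\mathbf S_l$ for which (11) holds. ∎

*Proof of Theorem 2(b).* Fix $\mathbf S_0,\ldots,\mathbf S_k$ as in Lemma 3. This fixes $W_0,\ldots,W_k$ and the form $G$ on $F_k$.

*Choice of $P$.* Put $\kappa=2i+r-2$. By (10), $k-\kappa\ge i+r$. Consider the subspaces of $F_k$
$$A=W_\kappa+\operatorname{span}(t^{\kappa+1},\ldots,t^k),\qquad B=W_k+F_\kappa.$$
They satisfy
$$Z_l\subset B\quad(l\le\kappa),\qquad Z_l\subset A\quad(\kappa<l\le k),\qquad W_k\subset A\cap B. \tag{14}$$
Let $g_q\in\mathcal P_k$ be the remainder of $t^{k+1+q}$ modulo $\pi$, so that $g_q[\mathbf S]=\mathbf S_{k+1+q}$. We claim that $P\in O$ can be chosen so that $g_0,\ldots,g_{i-1}$ are independent modulo $A$, and also modulo $B$.

Let $f_q=t^q\pi\bmod t^{k+1}$. Reducing $t^q\pi$ modulo $\pi$ shows that $f_q+g_q\in\operatorname{span}(g_0,\ldots,g_{q-1})$. So it suffices to prove the claim for the $f_q$. Note that any $k$ of the coefficients $\pi_0,\ldots,\pi_k$ are affine coordinates for $P$.

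* Keep only the coefficients of $t^{i-1},\ldots,t^\kappa$. There are $i+r$ of them, and the image of $A$ has dimension at most $r$. The $f_q$ become the shifts of $(\pi_0,\ldots,\pi_\kappa)$.
* Keep only the coefficients of $t^{\kappa+1},\ldots,t^k$. There are at least $i+r$ of them, and the image of $B$ has dimension at most $r$. The $f_q$ become the shifts of $(\pi_{i+r},\ldots,\pi_k)$.

In each case, Lemma 2 with $\sigma=0$ gives independence on a dense open set of $P$. This proves the claim, and we fix such a $P$.

*Sequences which the method cannot distinguish.* Let $U=\ker H_i$, with $H_i$ as in Lemma 3. This space contains $P$ and is $r$-free. Let $P'\in U$ be monic of degree $k$ and close to $P$, and let $g'_q$ be the corresponding remainders. Property 3 gives
$$G(w,g'_q)=G(w,g_q),\qquad w\in W_k,\quad 0\le q<i. \tag{15}$$
By the claim, there are linear forms $\alpha_q,\beta_q$ on $F_k$, depending continuously on $P'$, such that
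$$\alpha_q|_A=0,\qquad\beta_q|_B=0,\qquad\alpha_q(g'_j)=\beta_q(g'_j)=\delta_{qj}.$$
Set $\theta_{qj}=G(g_q,g_j)-G(g'_q,g'_j)$, and define a symmetric form on $F_k$ by
$$G'(v,w)=G(v,w)+\frac12\sum_{q,j=0}^{i-1}\theta_{qj}\big(\alpha_q(v)\beta_j(w)+\alpha_q(w)\beta_j(v)\big).$$
The added term vanishes on $A\times A$, on $B\times B$, and whenever one argument lies in $A\cap B$. From (14), (15) and the definition of $\theta$, we get
$$G'=G\ \text{ on }Z_l\quad(l\le k),\qquad G'(w,g'_q)=G(w,g_q)\quad(w\in W_k),\qquad G'(g'_q,g'_j)=G(g_q,g_j). \tag{16}$$

When $P'\to P$, the form $G'$ tends to the positive definite form $G$. The two forms agree on $E_0\subset B$. By continuity of the Cholesky factorization, $G'$ is the Gram form of vectors $\mathbf S'_l\in O_l$, $l=0,\ldots,k$, with $E_0$ unchanged, as soon as $P'$ is close enough to $P$.

The sequence with parameters $(\mathbf S'_0,\ldots,\mathbf S'_k,P')$ belongs to $\Omega$. By (16), its Gram form agrees with that of $(\mathbf S_n)$ on each of $Z_0,\ldots,Z_k$, and on $W_k+\operatorname{span}(t^{k+1},\ldots,t^m)$. The last space contains $Z_{k+1},\ldots,Z_m$. By Property 1, the two sequences produce the same $W_m$. This contradicts Property 4. ∎

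## 6. Computing a column

The simplified algorithms can also deliver a value at every step $n+2k$, that is, a column of the $\varepsilon$-array. In this section, $p=1$. The rank argument for linear schemes [1, 13] shows that their storage is then the best possible for the two topological transformations.

**Property 7.** *Let $\dim E\ge6k$. Suppose that a method of either kind outputs $\widehat{\mathbf e}_k(\mathbf S_n)$ at step $n+2k$, for $0\le n<2k$, on a nonempty open set of $(\mathbf S_0,\ldots,\mathbf S_{4k-1})\in E^{4k}$. Then $r\ge2k$. If it outputs $\widetilde{\mathbf e}_k(\mathbf S_n)$ instead, then $r\ge k$.*

*Proof.* We may assume $r<2k$. Choose the $4k$ terms independent modulo $E_0$, and such that $P^{(n)}(0)\ne0$ for all $n<2k$. In the first case, $V_{2k-1}$ contains $t^nP^{(n)}\bmod t^{2k}$ for $n<2k$. In the second, it contains $t^{n+k}P^{(n)}\bmod t^{2k}$ for $n<k$. In each family the lowest exponents are distinct, so the polynomials are independent. ∎

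One might expect the kernel itself to impose the bound $k$ for a column. It does not.

**Theorem 3.** *Let $k\ge2$ and $\delta=\lceil(k+1)/3\rceil$. There is a functional method, with one functional and*
$$r=\lceil2(k+\delta)/3\rceil\le\tfrac89k+\tfrac43$$
*registers, which has the following property. For every $n_0\ge0$, and for almost every sequence satisfying (1) for $n\ge n_0$, it outputs $\mathbf S$ at step $n+2k$ for all $n\ge n_0$.*

The method does not know $n_0$, and "almost every" refers to the parameters $(\mathbf S_0,\ldots,\mathbf S_{n_0+k},P)$. We have $r<k$ for $k=11$ and for all $k\ge13$.

*Proof.* Put $h=\lfloor(k-\delta-1)/2\rfloor\ge0$. Since $3\delta\ge k+1$,
$$2h+1\le k-\delta,\qquad k+\delta-h\le3\delta. \tag{17}$$
We may assume that all Hankel determinants of orders $h+1$ and $k$ formed from consecutive $d_x$ are nonzero. Indeed, they are polynomials in the parameters, and they do not vanish when $d_x=z_1^x+\cdots+z_k^x$ with distinct positive $z_j$.

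*The registers.* Call $m$ *marked* if $m\ge k-\delta$ and $3$ divides $m$. At a marked step, determine $\beta_0,\ldots,\beta_h$ so that
$$\psi_m(x)=\sum_{j=0}^h\beta_j\,d_{x-2h-1+j}$$
equals $1$ for $x=m$, and $0$ for $x=m+1,\ldots,m+h$. This Hankel system involves only $d_{m-2h-1},\ldots,d_{m-1}$, which are known. Define the linear form
$$\varphi_m(R)=\sum_{x=k-\delta}^mR_x\psi_m(x).$$

For any $m$, let $Y_m$ be the space of polynomials whose exponents $x$ satisfy
$$\max(k-\delta,\ m-k-\delta+1)\le x\le m$$
and which are annihilated by $\varphi_{m'}$ for every marked $m'\le m$. These conditions are triangular. So $\dim Y_m$ is the number of unmarked exponents in the range, which is at most $r$. Deleting the term in $t^m$ preserves the conditions with $m'<m$, and hence $Y_m\subset Y_{m-1}+\mathbb Rt^m$. The registers can therefore hold $R[\mathbf S]$ for all $R$ in a basis of $Y_m$.

*The output.* At step $n+2k$, consider
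$$R=t^bP^{(n)}Q,\qquad b=n+k-\delta,\qquad Q\in\mathcal P_\delta.$$
This polynomial belongs to $Y_{n+2k-1}+\mathbb Rt^{n+2k}$ provided that $\varphi_m(R)=0$ for every marked $m$ in $[b,n+2k-1]$.

If $m\ge n+2k-h$, the zeros of $\psi_m$ allow us to extend the sum defining $\varphi_m(R)$ to all exponents of $R$. This gives
$$\varphi_m(R)=\sum_{j=0}^h\sum_{q=0}^\delta\beta_jQ_q\sum_{l=0}^ka_l^{(n)}d_{(b+q-2h-1+j)+l}.$$
By (17), $n\le b+q-2h-1+j\le n+k-1$. So every inner sum vanishes by (2), and these conditions hold for all $Q$.

The other values of $m$ form an interval of $k+\delta-h\le3\delta$ integers, of which at most $\delta$ are marked. Since $Q$ has $\delta+1$ coefficients, a nonzero solution $R$ exists. If some solution has $R(1)\ne0$, the method outputs $R[\mathbf S]/R(1)$. For $n\ge n_0$, the polynomial $P^{(n)}$ is proportional to $P$, so $t^{n_0}P$ divides $R$ and the output is $\mathbf S$.

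*The normalization.* The sequence $(d_x)$ is parametrized by $d_0,\ldots,d_{n_0+k-1}$ and $a_0,\ldots,a_{k-1}$. For $\lambda>0$, replace $d_x$ by $\lambda^xd_x$ and $a_l$ by $\lambda^{k-l}a_l$. Then $\psi_m(x)$ becomes $\lambda^{x-m}\psi_m(x)$, and $P^{(n)}$ becomes a multiple of $P^{(n)}(t/\lambda)$. A nonzero solution $R(t)$ thus gives the solution $R(t/\lambda)$, which vanishes at $t=1$ for only finitely many $\lambda$.

It follows that the set of parameters for which all solutions vanish at $1$ has empty interior. Being semialgebraic, it has measure zero. The union of these sets over $n$ also has measure zero. ∎

**Remark 2.** By Corollary 1, a method with the properties stated in Theorem 3 needs at least $\lfloor k/2\rfloor+1$ registers. We have not determined the best constant between $1/2$ and $8/9$.

## 7. Implementation

The algorithms of Sections 4 and 5.1 work in place, and need no vector besides the registers and the incoming term. Let us give their cost for $N=2k$.

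With one functional, the rules (7) and (8) require $r(k-r+2)$ multiplications of a vector by a scalar, that is, about $k^2/4$. Two Hankel systems are solved, one of them with $r$ right-hand sides. As in STEA2, the functional is applied only to the original terms, so these rules make sense in any vector space.

With $p=0$, the algorithm of Section 5.1 requires about $k^{3/2}$ inner products and $k+1$ multiplications of a vector by a scalar. It solves two linear systems, of orders $k$ and $k+1$.

All our statements concern exact arithmetic. The new algorithms can break down, and we have neither analyzed their stability nor tested them numerically. The algorithm of Corollary 1 returns the same vector as STEA2 whenever both are defined. The convergence of the two new transformations outside the kernel has not been studied.

## 8. Conclusions

The following table compares the numbers of stored vectors when the first value is delivered after $2k+1$ terms. It refers to the methods of Definition 1 and to generic data, in the dimensions specified above.

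| Required output | Numbers read | Storage in [3] | Sufficient | Necessary |
|---|---|---|---|---|
| one value $\widetilde{\mathbf e}_k(\mathbf S_0)$, or any value exact on the kernel | one functional | $k$ | $\lfloor k/2\rfloor+1$ | $\lfloor k/2\rfloor+1$ |
| one value exact on the kernel | inner products, $p=0$ | – | $\lceil\sqrt k\rceil$ | more than $\sqrt k-2$ |
| column of $\widehat{\mathbf e}_k$ | one functional | $2k$ | $2k$ | $2k$ |
| column of $\widetilde{\mathbf e}_k$ | one functional | $k$ | $k$ | $k$ |
| column exact as in Theorem 3 | one functional | $k$ | at most $8k/9+4/3$ | $\lfloor k/2\rfloor+1$ |

For one value, a storage proportional to $k$ is therefore due to the use of a single functional, and not to the kernel. Only the last line leaves a gap of more than two vectors.
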